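# The limits of collective classification in network linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Network linear discriminant analysis (NLDA) classifies a node from its predictors and its links to labeled nodes. Collective classification tries to improve on it by treating predicted labels as if they were observed. The scope of this improvement is studied in the two-class NLDA model with known parameters. For weak links, at bounded or growing degree, the optimal misclassification rate and the rate of every fixed point of iterated NLDA are obtained to second order. If the error of ordinary linear discriminant analysis (LDA) exceeds the product of the class probabilities, there are networks on which every fixed point is worse than NLDA. Links of any fixed normalized strength are then considered for balanced classes, symmetric link probabilities and diverging degree. In this setting, the most probable joint labeling is shown to beat NLDA at every strength if and only if the error of LDA is at most 1/4. Furthermore, when NLDA has a small advantage $m_0$ over guessing, the worst-case advantage of that labeling lies between $(4+o(1))m_0^2$ and $(2\pi+o(1))m_0^2$.

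**Keywords:** Collective classification; Linear discriminant analysis; Lower bound; Misclassification rate; Network data

## 1. Introduction

Classification problems often come with a network among the individuals. Cai et al. (2018) proposed network linear discriminant analysis (NLDA) for such data. Their rule adds a blockmodel likelihood ratio to the score of linear discriminant analysis (LDA), and their theory compares it with LDA when all other labels are known. In their simulations many labels are hidden at once, and NLDA discards every link between two test nodes.

The obvious way to improve NLDA is to use the discarded links. One predicts the hidden labels, inserts the predictions into the discriminant function, and repeats until nothing changes. This is the idea of iterated conditional modes (Besag, 1986) and of collective classification (Neville and Jensen, 2000). Its ideal form is the maximum a posteriori (MAP) labeling of the whole test set. Cai et al. (2018) point out that collective classification lacks a theory, and they report an experiment in which it loses to NLDA.

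Existing results do not decide when this improvement works. When the signal-to-noise ratio diverges, likelihood maximization and iterative relabeling attain optimal error rates (Zhang and Zhou, 2016; Gao et al., 2017; Zhou and Li, 2018; Braun et al., 2022). At bounded signal-to-noise ratio, attention has centered on marginal posteriors and belief propagation (Mossel and Xu, 2016; Baranwal et al., 2023; Duranthon and Zdeborová, 2023). It has long been known in image analysis that the MAP labeling can have a poor nodewise error (Marroquin et al., 1987; Greig et al., 1989). The closest work concerns maximum likelihood without nodal predictors. Javanmard et al. (2016) gave a nonrigorous replica-symmetric approximation to its accuracy. Grant et al. (2025) characterized its accuracy through a variational problem of Parisi type. Neither gives a criterion for the links among unlabeled nodes to help.

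In this article we find such a criterion, assuming throughout that the parameters are known. Let $\pi_0,\pi_1$ be the class probabilities and let $R_0$ be the error of LDA. For weak links, we show that all fixed points of iterated NLDA have the same error to second order. They can all be worse than NLDA as soon as $R_0>\pi_0\pi_1$. In the same regime we obtain an attainable lower bound for arbitrary classifiers. For balanced classes and symmetric networks of diverging degree, we then prove that $\pi_0\pi_1=1/4$ is the exact threshold for the MAP labeling to beat NLDA at all link strengths. We also determine the order of its worst-case advantage over guessing.

Section 2 introduces the model and treats weak links. Section 3 treats links of arbitrary strength. Examples are given in Section 4, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. Collective classification with weak links

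### 2.1. Model and notations

Let $(Y_i,X_i)$, $1\le i\le n$, be independent, with $P(Y_i=k)=\pi_k\in(0,1)$ for $k\in\{0,1\}$. Given $Y_i=k$, let $X_i\sim N(\mu_k,\Sigma)$, and assume that $\Delta^2=(\mu_1-\mu_0)^\top\Sigma^{-1}(\mu_1-\mu_0)>0$. Given all labels $\mathbb Y$ and predictors $\mathbb X$, the off-diagonal entries of the adjacency matrix $A=(a_{ij})$ are independent Bernoulli variables with means $\omega_{Y_iY_j}$.

The labels are observed on a fixed set $\mathcal L$ and hidden on its complement $\mathcal T$. Write $N=|\mathcal T|$ and assume that $N/n\to1-r$, where $0\le r<1$. A *rule* is a possibly randomized function $\hat y\in\{0,1\}^n$ of $(\mathbb X,A,\mathbb Y_{\mathcal L})$ that agrees with $\mathbb Y$ on $\mathcal L$. Its misclassification rate is
$$R(\hat y)=N^{-1}\sum_{i\in\mathcal T}P(\hat y_i\ne Y_i).$$

Let $U_i=\operatorname{logit}P(Y_i=1|X_i)$ be the LDA score. Given $Y_i=k$, it is normal with mean $\log(\pi_1/\pi_0)+(2k-1)\Delta^2/2$ and variance $\Delta^2$. Denote this density by $f_k$. The error of $I(U_i\ge0)$ is $R_0$. For $l\in\{0,1\}$, define
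$$z_{ij}(l)=\log\frac{P(a_{ij},a_{ji}\mid Y_i=1,Y_j=l)}{P(a_{ij},a_{ji}\mid Y_i=0,Y_j=l)},$$
extend $z_{ij}$ affinely to $[0,1]$, and put $Z_i(y)=\sum_{j\ne i}z_{ij}(y_j)$. Bayes' formula gives the discriminant function of Cai et al. (2018),
$$\operatorname{logit}P(Y_i=1\mid\mathbb X,A,\mathbb Y_{(-i)})=U_i+Z_i(\mathbb Y).\tag{1}$$
On the test set, NLDA predicts $I\{U_i+\sum_{j\in\mathcal L}z_{ij}(Y_j)\ge0\}$. Its error is denoted by $R^{NLDA}$.

We call a rule *self-consistent* if, almost surely,
$$(2\hat y_i-1)\{U_i+Z_i(\hat y)\}\ge0\quad\text{for all }i\in\mathcal T.\tag{2}$$

**Remark 1.** Condition (2) says that each predicted label is the NLDA prediction given all the others. It holds whenever iterated NLDA has converged, whatever the starting point and the order of the updates. It also holds for the MAP rule, which maximizes $P(\mathbb Y=y|\mathbb X,A,\mathbb Y_{\mathcal L})$. We write $R^{MAP}$ for the error of that rule.

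We work on the scale at which the links of a node carry a bounded amount of information. For a fixed array $b=(b_{kl})$ and a strength $t>0$, assume
$$\operatorname{logit}\omega_{kl}=\operatorname{logit}\rho+\frac{t\,b_{kl}}{\sqrt v},\qquad v=n\rho(1-\rho)\ge v_0>0,\tag{3}$$
where $\rho$ may depend on $n$.

**Remark 2.** If $\rho=d/n$, then $n\omega_{kl}\to d\exp(tb_{kl}/\sqrt d)$. This is the bounded-degree scenario $\gamma=1$ of Cai et al. (2018). Denser networks are also allowed. For them, the gaps between the $\omega_{kl}$ in (3) are smaller than the gaps under which those authors prove that the error vanishes.

### 2.2. Misclassification rates

Let $g(l)=(b_{1l}-b_{0l},\,b_{l1}-b_{l0})^\top$, and define
$$J=b_{11}-b_{10}-b_{01}+b_{00},\qquad D=\|Eg(Y_1)\|^2,\qquad S=E\|g(Y_1)\|^2.$$
Here $J$ measures the interaction between labels, while $D$ measures how much the two classes differ in out-degree and in-degree. Since $g(1)-g(0)=(J,J)^\top$, we have $S=2J^2\pi_0\pi_1+D$. With $\kappa=\pi_1f_1(0)=\pi_0f_0(0)$, set
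$$Q(x)=\kappa(1-r)\{J^2(x-\pi_0\pi_1)-D/2\}.$$

Finally, let $\bar y_j=Y_j$ on $\mathcal L$ and $\bar y_j=P(Y_j=1|X_j)$ on $\mathcal T$. We refer to $I\{U_i+Z_i(\bar y)\ge0\}$ as *soft NLDA*. The Brier score $B_0=E\{Y_1-P(Y_1=1|X_1)\}^2$ of LDA satisfies $B_0<\min(R_0,\pi_0\pi_1)$.

**Theorem 1.** *Assume (3). There are constants $C$ and $t_0\in(0,1)$, depending only on $\pi_1,\Delta,b,r$ and $v_0$, such that the following hold for each $t<t_0$ and all large $n$. Each remainder $\mathrm{rem}$ is at most $Ct^2/\sqrt{\log(1/t)}$ in absolute value.*

(a) *The error of NLDA is $R^{NLDA}=R_0-\kappa rSt^2/2+\mathrm{rem}$.*

(b) *Every self-consistent rule satisfies*
$$R(\hat y)=R^{NLDA}+Q(R_0)t^2+\mathrm{rem}.$$

(c) *Every rule satisfies*
$$R(\hat y)\ge R^{NLDA}+Q(B_0)t^2+\mathrm{rem},$$
*and soft NLDA attains this bound up to such a remainder.*

Theorem 1 is proved in Appendix A.2. Two consequences follow.

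**Remark 3.** Suppose that $D=0$ and $J\ne0$, as in Example 1 below. If $R_0>\pi_0\pi_1$ and $t$ is small, every self-consistent rule is worse than NLDA. If $(1-r)R_0>\pi_0\pi_1$, every such rule is even worse than LDA, which ignores the network. The model is correct and its parameters are known. No initialization or choice among the fixed points removes the loss.

**Remark 4.** Part (c) gives the largest possible improvement on NLDA for weak links, namely $|Q(B_0)|t^2$ to leading order. Soft NLDA, which is essentially one linearized step of belief propagation, obtains it without iteration. Every self-consistent rule falls short of this optimum by $\kappa(1-r)J^2(R_0-B_0)t^2$ to leading order.

## 3. Links of arbitrary strength

Theorem 1 leaves open whether stronger links can do harm when $R_0\le\pi_0\pi_1$. We answer this for the MAP rule under the assumption
$$\pi_0=\pi_1=1/2,\qquad b_{kl}=\pm(2k-1)(2l-1),\qquad v\to\infty.\tag{4}$$
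The plus sign gives homophily and the minus sign gives heterophily. The strength $t>0$ is now any fixed number. Let $\Phi$ be the standard normal distribution function, put $\psi=2\Phi-1$, and define
$$s=\Delta^2/4+2rt^2,\qquad\lambda=2(1-r)t^2,\qquad m_0=\psi(\sqrt s).$$
Thus $s$ measures the information used by NLDA, and $\lambda$ measures the strength of the discarded links. Let $m_*$ be the solution in $(0,1)$ of
$$m=\psi\Big(\frac{s+\lambda m}{\sqrt{s+\lambda}}\Big).\tag{5}$$
It exists and is unique, because the right side is concave on $[0,1]$ with values in $(0,1)$.

**Theorem 2.** *Assume (3) and (4).*

(a) *We have $R^{NLDA}\to(1-m_0)/2$ and $\limsup R^{MAP}\le(1-m_*)/2$. If $\lim R^{NLDA}\le1/4$, then $m_*>m_0$.*

(b) *Fix $\Delta$ and $r$. If $R_0\le1/4$, then $\limsup R^{MAP}<\lim R^{NLDA}$ for every $t>0$. If $R_0>1/4$, then $\liminf R^{MAP}>\lim R^{NLDA}$ for all sufficiently small $t>0$.*

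The proof is in Appendix A.3. Equation (5) is the replica-symmetric approximation of Javanmard et al. (2016) with side information added. That approximation is not expected to be exact. We use Gaussian isoperimetry to show that it is a one-sided bound, and Theorem 1 shows that the bound locates the threshold exactly.

We next ask how much can be lost above the threshold. Call $1-2R$ the *advantage* of a rule with error $R$, so that NLDA has limiting advantage $m_0$.

**Theorem 3.** *Assume (3) and (4).*

(a) *For all values of the parameters,*
$$\liminf\,(1-2R^{MAP})\ge\frac{4m_0^2}{1+4m_0^2},\qquad\limsup\,(R^{MAP}-R^{NLDA})\le\frac1{27}.$$

(b) *For each $\lambda\in(0,1)$ there are positive constants $c_\lambda,C_\lambda$ such that, whenever $m_0\le c_\lambda$,*
$$\limsup\,(1-2R^{MAP})\le\frac{\pi m_0^2}{2(\sqrt\lambda-\lambda)}\,(1+C_\lambda m_0^2).$$

The proof is in Appendix A.4. Every pair $(s,\lambda)$ of positive numbers arises with $r=0$, and also with small positive $r$. Taking $\lambda=1/4$ therefore shows that, as $m_0\to0$, the worst-case advantage of the MAP rule lies between $(4+o(1))m_0^2$ and $(2\pi+o(1))m_0^2$. Joint maximization can thus reduce the advantage of NLDA to the order of its square, and no further.

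**Remark 5.** In (4), $v$ may diverge arbitrarily slowly. By a diagonal argument, the bounds in Theorems 2(a) and 3 also hold for $\rho=d/n$, up to an error that vanishes as $d\to\infty$ with the other parameters fixed.

## 4. Examples

We apply the results to the three types of network considered by Cai et al. (2018).

**Example 1** (*Homophily and heterophily*). Let $b_{kl}=\pm(k-\pi_1)(l-\pi_1)$. Then $J^2=1$ and $D=0$, so Remark 3 applies. With $\rho=d/n$, these networks satisfy assumptions (7) and (8) of Cai et al. (2018) for $\gamma=1$. The critical error of LDA is 9% when $\pi_1=0.1$. For balanced classes it is 25%, which corresponds to $\Delta\approx1.349$. As an instance of Theorem 2(a), if NLDA has limiting error 25% and $\lambda=1$, then $m_*\approx0.633$ and the MAP error is asymptotically at most 18.4%.

**Example 2** (*Core–periphery*). Suppose that $b_{11}>b_{00}$ and that $b_{10},b_{01}\in[b_{00},b_{11}]$. Both coordinates of $g(0)$ and $g(1)$ are nonnegative. In each coordinate, one of the two values is therefore at least $|J|$, which gives $S\ge2J^2\min(\pi_0,\pi_1)$. Since $S>0$ and $R_0<\min(\pi_0,\pi_1)$, we obtain
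$$Q(R_0)=\kappa(1-r)(J^2R_0-S/2)<0.$$
Hence, for sufficiently weak core–periphery links, every self-consistent rule improves on NLDA.

## 5. Concluding remarks

We have studied how far NLDA can be improved by using the links among test nodes. For weak links, the answer depends on the mean squared error of the values substituted for the hidden labels. This error is $R_0$ for hard predictions, $B_0$ for posterior probabilities, and $\pi_0\pi_1$ for the constant $\pi_1$. Under (4), the resulting threshold of 1/4 governs the MAP rule over all link strengths.

Several questions remain. We have not shown that Theorem 2 holds at every fixed degree, or that it extends to unbalanced classes. The constants 4 and $2\pi$ from Theorem 3 do not match. Finally, our results concern known parameters, so they do not describe the particular fitted algorithm in the experiments of Cai et al. (2018).

## Appendix

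### A.1. Technical lemmas

Put $\varepsilon=t/\sqrt v$ and $K(x)=\log(1-\rho+\rho e^x)-\rho x$. Relative to the Bernoulli$(\rho)$ law, the log-likelihood of $a_{ij}$ under labels $(k,l)$ is $\varepsilon b_{kl}(a_{ij}-\rho)-K(\varepsilon b_{kl})$. We have $K(0)=K'(0)=0$, $K''(0)=\rho(1-\rho)$ and $|(\log K'')'|\le1$. Therefore, for bounded $\varepsilon$,
$$\begin{aligned}K(\varepsilon b_{kl})&=\frac{t^2}{2n}\{b_{kl}^2+O(\varepsilon)\},\\ \varepsilon(\omega_{kl}-\rho)&=\frac{t^2}n\{b_{kl}+O(\varepsilon)\},\\ \varepsilon^2\omega_{kl}(1-\omega_{kl})&=\frac{t^2}n\{1+O(\varepsilon)\}.\end{aligned}\tag{6}$$
Extending $g$ affinely to $[0,1]$, we obtain
$$z_{ij}(l)=\varepsilon\,(a_{ij}-\rho,\ a_{ji}-\rho)\,g(l)+c(l),\tag{7}$$
where $c(l)=O(t^2/n)$ is nonrandom. Write $\tilde A_{ij}=a_{ij}-\omega_{Y_iY_j}$ for $i\ne j$, and $\tilde A_{ii}=0$.

In Lemmas 1 and 2 and in Appendix A.2, $t$ is small, $n\ge1/t$, and constants depend only on $\pi_1,\Delta,b,r,v_0$. In particular, $\varepsilon=O(t)$. Since $f_0$ and $f_1$ are bounded, any pair $(V,Z)$ that is independent of $U_i$ given $Y_i$ satisfies
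$$E\big[|V|\,I(|U_i+Z|\le\alpha|V|)\big]\le C\alpha EV^2\quad\text{for all }\alpha>0.\tag{8}$$

**Lemma 1.** *Fix $i$ and a set $\mathcal J$ of other nodes. For $j\in\mathcal J$, let $y_j\in[0,1]$ be a function of $(X_j,Y_j)$, and put $Z=\sum_{j\in\mathcal J}z_{ij}(y_j)$. Then $EZ^4\le Ct^4$, and $I(U_i+Z\ge0)$ differs from $Y_i$ with probability*
$$R_0-\frac{\kappa t^2}{2n}\sum_{j\in\mathcal J}\{S-2J^2E(y_j-Y_j)^2\}+O(t^3).$$

**Proof.** Write $E_k$ for expectation given $Y_i=k$. Under this conditioning, the summands of $Z$ and the score $U_i$ are mutually independent. By (6) and (7), each summand is bounded by $Ct$ and has mean and variance $O(t^2/n)$. This gives the fourth moment bound. The same formulas yield
$$E_1Z-E_0Z=\frac{t^2}n\sum_jEg(y_j)^\top g(Y_j)+O(t^3),\qquad E_kZ^2=\frac{t^2}n\sum_jE\|g(y_j)\|^2+O(t^3).$$

Let $F_k$ be the distribution function of $f_k$. The error probability is $\pi_1E_1F_1(-Z)+\pi_0E_0\{1-F_0(-Z)\}$. The identity $\pi_1f_1(u)=e^u\pi_0f_0(u)$ gives $\pi_1f_1'(0)-\pi_0f_0'(0)=\kappa$. By Taylor's theorem, the error probability equals
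$$R_0-\frac{\kappa t^2}{2n}\sum_jE\{2g(y_j)^\top g(Y_j)-\|g(y_j)\|^2\}+O(t^3).$$
The expectation in the sum is $S-E\|g(y_j)-g(Y_j)\|^2=S-2J^2E(y_j-Y_j)^2$. ∎

The next lemma controls the feedback among predicted labels. Define $M_{ij}=z_{ij}(1)-z_{ij}(0)$ for distinct $i,j\in\mathcal T$, and $M_{ii}=0$. Let $\zeta_i$ be independent standard logistic variables, independent of everything else. For $x\in\{-1,0,1\}^{\mathcal T}$, put
$$\ell_i=\min(|U_i|,|U_i-\zeta_i|,1),\qquad q(x)=\sum_i\ell_i|x_i|,\qquad|x|=\sum_i|x_i|.$$
Let $\eta=1/\log(1/t)$.

**Lemma 2.** *There is a random variable $\Xi\ge0$ with $E\Xi\le C\eta nt^2$ such that, simultaneously for all $x,x'\in\{-1,0,1\}^{\mathcal T}$,*
$$|x^\top Mx'|\le C\eta\{q(x)+q(x')\}+\Xi.$$

**Proof.** By (6) and (7), $M_{ij}=\varepsilon J(\tilde A_{ij}+\tilde A_{ji})+O(t^2/n)$. Set $\theta=\sqrt{v_0}\log(1/t)/4$, so that $e^{\theta\varepsilon/t}\le t^{-1/4}$. A centered variable $W$ with $|W|\le1$ satisfies $\log Ee^{uW}\le u^2e^{|u|}EW^2$. Hence, for a constant $C_1$,
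$$E\big[\exp\{(\theta\varepsilon/t)x^\top\tilde Ax'\}\mid\mathbb X,\mathbb Y,\zeta\big]\le\exp(C_1\theta^2t^{-1/4}|x||x'|/n).$$
Define
$$\Omega=\sum_{x,x'}\exp\Big\{\frac{\theta\varepsilon}tx^\top\tilde Ax'-C_1\theta^2t^{-1/4}\frac{|x||x'|}n-\frac{q(x)+q(x')}t\Big\}\ge1.$$
Its conditional mean is at most $\prod_i(1+2e^{-\ell_i/t})^2$. Since $P(\ell_i\le u)\le Cu$ for all $u>0$, we have $Ee^{-\ell_i/t}\le Ct$. Jensen's inequality now gives $E\log\Omega\le Cnt$.

Each summand is at most $\Omega$. Applying this to $x$ and to $-x$, we find
$$\varepsilon|x^\top\tilde Ax'|\le\frac{q(x)+q(x')+t\log\Omega}\theta+C_1\theta t^{3/4}\frac{|x||x'|}n.$$
The same bound holds for $|x^\top Mx'|$ up to a constant factor, because $t^2\le C\theta t^{3/4}$.

It remains to bound the last term. Let $N_0$ be the number of $i\in\mathcal T$ with $\ell_i\le t^{2/3}$. It is binomial and $n\ge1/t$, so $EN_0^2\le Cn^2t^{4/3}$. Also $|x|\le N_0+\min\{n,t^{-2/3}q(x)\}$, so that $|x|^2\le2N_0^2+2nt^{-2/3}q(x)$. Consequently,
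$$\theta t^{3/4}|x||x'|/n\le2\theta t^{3/4}N_0^2/n+\theta t^{1/12}\{q(x)+q(x')\}.$$
Since $\theta t^{1/12}\le C\eta$, the lemma holds with $\Xi=C(t\theta^{-1}\log\Omega+\theta t^{3/4}N_0^2/n)$. ∎

The last lemma concerns a Gaussian optimization problem. Fix $\lambda>0$, and let $G_{ij}$ and $G_i$ be independent standard normal variables. For $\sigma\in\{-1,1\}^N$, define
$$H_{h,s}(\sigma)=\sqrt{\frac\lambda N}\sum_{i<j}G_{ij}\sigma_i\sigma_j+\sum_i(h+\sqrt s\,G_i)\sigma_i,\qquad e_N(h,s)=\frac1NE\max_\sigma H_{h,s}(\sigma).$$
The function $e_N$ is even in $h$. The usual bound on a maximum of $2^N$ normal variables shows that it is locally bounded and Lipschitz in $(h,\sqrt s,\sqrt\lambda)$, uniformly in $N$. Thus every subsequence has a further subsequence along which $e_N$ converges locally uniformly.

**Lemma 3.** *Let $e$ be any such limit. For $s>0$ and $0\le h_1\le h_2$,*

(a) $\displaystyle e(h_2,s)-e(h_1,s)\ge\int_{h_1}^{h_2}\psi\big(h/\sqrt{s+\lambda}\big)\,dh$;

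(b) $\displaystyle e(h_2,s)-e(0,s)\le h_2^2/(2\sqrt\lambda)$;

(c) $\displaystyle e(h_2,s)-e(h_1,s)\le\lambda^{-1/2}\int_{h_1}^{h_2}h\exp\{h^2/(2s)\}\,dh$.

**Proof.** *Step 1.* For $s>0$ the maximizer $\sigma^*$ is almost surely unique. By dominated convergence and exchangeability, $e_N$ is continuously differentiable, with
$$\partial_he_N=E\sigma_1^*,\qquad\partial_se_N=E(G_1\sigma_1^*)/(2\sqrt s).$$
Write $G=(G_{1j})_{j\ge2}$, and let $H'$ collect the terms of $H_{h,s}$ that do not involve $\sigma_1$. Put
$$\Psi(G)=\max_{\sigma_2,\dots,\sigma_N}\Big\{H'(\sigma)+\sqrt{\lambda/N}\sum_{j\ge2}G_{1j}\sigma_j\Big\},\qquad\Theta=\frac{\Psi(G)-\Psi(-G)}2.$$
Comparing the two values of $\sigma_1$ gives $\sigma_1^*=\operatorname{sign}(h+\sqrt s\,G_1+\Theta)$. The variable $\Theta$ is symmetric and independent of $G_1$. Let $p$ be the density of $\sqrt s\,G_1+\Theta$ at the given $(h,s)$. For $h\ge0$, we obtain
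$$\partial_he_N=\int_{-h}^hp(x)\,dx,\qquad\partial_se_N=p(h).\tag{9}$$

The Gaussian isoperimetric inequality (Borell, 1975) states that an $L$-Lipschitz function of a standard normal vector exceeds its median by more than $h$ with probability at most $\Phi(-h/L)$. Given $H'$, the function $(G_1,G)\mapsto\sqrt s\,G_1+\Theta$ is $\sqrt{s+\lambda}$-Lipschitz. It is odd, so its median is zero. Hence $\partial_he_N\ge\psi(h/\sqrt{s+\lambda})$, and (a) follows by integration.

*Step 2.* We use the second moment calculation for spiked Gaussian matrices; see, for example, Perry et al. (2018). Let $w$ be independent of the normal variables and uniform either on $\{-1,1\}^N$ or on the sphere of radius $\sqrt N$. Fix $\alpha\in(0,1)$, and replace $G_{ij}$ by $G_{ij}+\alpha w_iw_j/\sqrt N$. If $w'$ is an independent copy of $w$, the likelihood ratio of the new law to the old one has second moment
$$E\exp\Big(\frac{\alpha^2}N\sum_{i<j}w_iw_jw_i'w_j'\Big)\le E\exp\Big\{\frac{\alpha^2(w^\top w')^2}{2N}\Big\}\le(1-\alpha^2)^{-1/2}.$$
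The last inequality holds because, for both choices of $w$, the even moments of $w^\top w'/\sqrt N$ are at most the standard normal ones.

By the Gaussian Poincaré inequality, $\max H_{h,s}$ has variance $O(N)$. By the Cauchy–Schwarz inequality, the replacement therefore changes its mean by $O(\sqrt N)$. This says that
$$\frac1NE\max_\sigma\Big\{H_{h,s}(\sigma)+\frac{\alpha\sqrt\lambda}{2N}(w^\top\sigma)^2\Big\}=e_N(h,s)+o(1).$$
For $\delta\ge0$ we have $\delta w^\top\sigma\le\alpha\sqrt\lambda(w^\top\sigma)^2/(2N)+N\delta^2/(2\alpha\sqrt\lambda)$. Thus
$$\frac1NE\max_\sigma\{H_{h,s}(\sigma)+\delta w^\top\sigma\}\le e_N(h,s)+\frac{\delta^2}{2\alpha\sqrt\lambda}+o(1).\tag{10}$$

Take $h=0$ and $w$ uniform on the cube. The substitution $\sigma_i\mapsto w_i\sigma_i$ shows that the left side of (10) is $e_N(\delta,s)$. Passing to the limit and letting $\alpha\uparrow1$ proves (b).

Next take $w=\sqrt N\,G'/\|G'\|$ for an independent standard normal vector $G'$. Since $E\|w-G'\|=O(1)$, the left side of (10) is $e_N(h,s+\delta^2)+o(1)$. We obtain
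$$e(h,s')-e(h,s)\le(s'-s)/(2\sqrt\lambda)\quad\text{for }s'\ge s.\tag{11}$$

*Step 3.* By the symmetry of $\Theta$,
$$p(x)\exp\{x^2/(2s)\}=(2\pi s)^{-1/2}E\big[\exp\{-\Theta^2/(2s)\}\cosh(x\Theta/s)\big],$$
which is nondecreasing in $|x|$. Hence (9) gives $\partial_he_N\le2h\exp\{h^2/(2s)\}\,\partial_se_N$ for all $h\ge0$ and $s>0$.

For $h\in[h_1,h_2]$, define $s(h)=s+\int_h^{h_2}2x\exp\{x^2/(2s)\}\,dx$. Since $s(h)\ge s$ and $\partial_se_N\ge0$, the function $h\mapsto e_N(h,s(h))$ is nonincreasing. Therefore $e(h_2,s)\le e(h_1,s(h_1))$, and (11) gives (c). ∎

### A.2. Proof of Theorem 1

The proof has three steps. We first evaluate three explicit rules. We then compare self-consistent rules with one of them, and arbitrary rules with another. All sums over $i$ run over $\mathcal T$.

*Step 1.* Let $y^0$ equal $\mathbb Y$ on $\mathcal L$ and the LDA prediction on $\mathcal T$. Let $y^1$ be the rule with $y_i^1=I\{U_i+Z_i(y^0)\ge0\}$ on $\mathcal T$, and let $y^{\rm soft}$ be soft NLDA. Lemma 1 with $\mathcal J=\mathcal L$ proves (a). With $\mathcal J$ equal to all nodes other than $i$, it gives, for large $n$,
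$$R(y^1)=R^{NLDA}+Q(R_0)t^2+O(t^3),\qquad R(y^{\rm soft})=R^{NLDA}+Q(B_0)t^2+O(t^3).\tag{12}$$

For $y\in\{0,1\}$ we have $I(y\ne Y_i)=Y_i+y(1-2Y_i)$. By (1), any two rules therefore satisfy
$$N\{R(\hat y)-R(y')\}=-E\sum_i(\hat y_i-y_i')\tanh\frac{U_i+Z_i(\mathbb Y)}2.\tag{13}$$
Note also that $(Z_i(\mathbb Y),Z_i(y^0),Z_i(\bar y),\zeta_i)$ is independent of $U_i$ given $Y_i$. By Lemma 1, its first three coordinates have fourth moments $O(t^4)$.

*Step 2.* Let $\hat y$ be self-consistent. On $\mathcal T$, put
$$x=\hat y-y^1,\qquad x'=y^1-y^0,\qquad W_i=U_i+Z_i(y^0),\qquad\Gamma=\sum_i|x_i||W_i|.$$
We have $U_i+Z_i(\hat y)=W_i+\{M(x+x')\}_i$. If $x_i\ne0$, then $x_i=2\hat y_i-1$ and $x_iW_i=-|W_i|$. Summing (2) over these nodes yields
$$\Gamma\le x^\top Mx+x^\top Mx'.\tag{14}$$

Let $V_i$ be either $Z_i(y^0)$ or $Z_i(\mathbb Y)-Z_i(y^0)$. Splitting according to whether $|W_i|>\alpha|V_i|$ and using (8), we get
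$$E\sum_i|x_i||V_i|\le\alpha^{-1}E\Gamma+C\alpha nt^2.\tag{15}$$
Since $\ell_i\le|W_i|+|Z_i(y^0)|$, taking $\alpha=1$ gives $Eq(x)\le2E\Gamma+Cnt^2$. Moreover, $x_i'\ne0$ implies $|U_i|\le|Z_i(y^0)|$, so (8) gives $Eq(x')\le Cnt^2$.

Lemma 2 and (14) now imply $E\Gamma\le C\eta(E\Gamma+nt^2)$. As $E\Gamma$ is finite, we conclude that $E\Gamma\le C\eta nt^2$ for small $t$. Finally, use (13), the bound $|\tanh u|\le|u|$, and (15) with $\alpha=\sqrt\eta$:
$$N|R(\hat y)-R(y^1)|\le E\Gamma+E\sum_i|x_i||Z_i(\mathbb Y)-Z_i(y^0)|\le C\sqrt\eta\,nt^2.$$
Together with (12), this proves (b).

*Step 3.* Let $\hat y$ be any rule, and write $\langle u\rangle=\min(|u|,1)$. On $\mathcal T$, redefine
$$x=\hat y-y^{\rm soft},\qquad W_i=U_i+Z_i(\bar y),\qquad V_i=Z_i(\mathbb Y)-Z_i(\bar y),\qquad\Gamma=\sum_i|x_i|\langle W_i\rangle.$$
Then $V=M(\mathbb Y-\bar y)$. From $\tanh'=1-\tanh^2$, we obtain
$$\Big|\tanh\frac{W_i+V_i}2-\tanh\frac{W_i}2-\frac{V_i}2\Big|\le|V_i|(\langle W_i\rangle^2+V_i^2)\le\frac{\langle W_i\rangle}6+37|V_i|^3.$$
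The last inequality follows by separating the cases $|V_i|\le1/6$ and $|V_i|>1/6$. Also,
$$-x_i\tanh(W_i/2)=|x_i|\tanh(|W_i|/2)\ge|x_i|\langle W_i\rangle/3.$$
Hence (13) gives
$$N\{R(\hat y)-R(y^{\rm soft})\}\ge\tfrac16E\Gamma-\tfrac12Ex^\top M(\mathbb Y-\bar y)-Cnt^3.\tag{16}$$

To bound the middle term, define
$$x_j'=I\{\zeta_j\le U_j+Z_j(\mathbb Y)\}-I(\zeta_j\le U_j).$$
By (1), the variables $x_j'$ and $Y_j-\bar y_j$ have the same conditional mean given $\mathbb X$, $A$, $\mathbb Y_{(-j)}$ and the randomization of the rule. The vector $x^\top M$ is determined by these quantities. Thus $Ex^\top M(\mathbb Y-\bar y)=Ex^\top Mx'$.

If $x_j'\ne0$, then $\ell_j\le|U_j-\zeta_j|\le|Z_j(\mathbb Y)|$, so (8) gives $Eq(x')\le Cnt^2$. In addition,
$$\ell_i\le\langle W_i\rangle+\langle Z_i(\bar y)\rangle\le2\langle W_i\rangle+|Z_i(\bar y)|\,I\{|W_i|\le|Z_i(\bar y)|\},$$
so $Eq(x)\le2E\Gamma+Cnt^2$. By Lemma 2, $|Ex^\top Mx'|\le C\eta(E\Gamma+nt^2)$. For small $t$, the right side of (16) is therefore at least $-C\eta nt^2$. Together with (12), this proves (c). ∎

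### A.3. Proof of Theorem 2

Here $t$ is fixed, $\varepsilon\to0$, and constants may depend on $t$. We reduce the posterior to the Gaussian problem of Lemma 3 and then locate its maximizers.

*Step 1.* For a labeling $y$ that agrees with $\mathbb Y$ on $\mathcal L$, put $\sigma_i=(2y_i-1)(2Y_i-1)$ and $m(\sigma)=N^{-1}\sum_{i\in\mathcal T}\sigma_i$. Then $\sigma_i=1$ on $\mathcal L$, and $b_{y_iy_j}=b_{Y_iY_j}\sigma_i\sigma_j$. Up to a term not depending on $y$, the log-posterior is
$$\sum_{i\in\mathcal T}y_iU_i+\sum_{i\ne j}\{\varepsilon b_{y_iy_j}(a_{ij}-\rho)-K(\varepsilon b_{y_iy_j})\}.$$
Use (6) and the identity $\sum_{i\ne j}\sigma_i\sigma_j=\{n-N+Nm(\sigma)\}^2-n$. Up to another such term and a uniform error $o(N)$, the log-posterior equals
$$\mathcal N(\sigma)+N\{sm(\sigma)+\lambda m(\sigma)^2/2\},\tag{17}$$
where
$$\mathcal N(\sigma)=\sum_{i\in\mathcal T}\Big\{\frac{(2Y_i-1)U_i}2-\frac{\Delta^2}4\Big\}\sigma_i+\sum_{i\ne j,\ \{i,j\}\not\subset\mathcal L}\varepsilon b_{Y_iY_j}\tilde A_{ij}\,\sigma_i\sigma_j.$$

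Given $\mathbb Y$, the coefficients of $\mathcal N$ are independent and centered. Those in the first sum are $N(0,\Delta^2/4)$. Those in the second are bounded by $\varepsilon$ and have variance $t^2\{1+O(\varepsilon)\}/n$.

The same expansion and the Lindeberg central limit theorem show that the NLDA score of a test node $i$, multiplied by $(2Y_i-1)/2$, converges in law to $N(s,s)$. Therefore $R^{NLDA}\to\Phi(-\sqrt s)=(1-m_0)/2$.

*Step 2.* Define $\hat e(h)=\max_\sigma\{N^{-1}\mathcal N(\sigma)+hm(\sigma)\}$. We claim that
$$\hat e(h)-e_N(h,s)\to0\quad\text{in probability, uniformly on bounded sets of }h.\tag{18}$$
We use the standard universality argument for spin glasses; compare Carmona and Hu (2006).

Condition on $\mathbb Y$. By the Efron–Stein inequality, $\hat e(h)$ has variance $O(1/N)$. Replace the maximum in $N\hat e(h)$ by $\beta^{-1}\log\sum_\sigma\exp(\beta\,\cdot)$, with $\beta\ge1$. This changes it by at most $N\beta^{-1}\log2$. The second and third derivatives of the smoothed maximum in any one coefficient are $O(\beta)$ and $O(\beta^2)$.

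Now replace the edge coefficients, one at a time, by independent $N(0,t^2/n)$ variables. By Taylor's theorem, each replacement changes the expectation by $O(\beta^2\varepsilon/n)$, where we use $n^{-1/2}=O(\varepsilon)$. There are at most $n^2$ replacements. With $\beta=\varepsilon^{-1/3}$, the smoothing and replacement errors are both $o(N)$.

The resulting Gaussian function is $H_{h,s}$ with $\lambda$ replaced by $2t^2N/n$ and $s$ replaced by $\Delta^2/4+2t^2(n-N)/n$. These values converge to $\lambda$ and $s$. This proves (18) for each $h$. Uniformity follows because both functions are 1-Lipschitz in $h$.

*Step 3.* We linearize the quadratic term of (17), as in Chen (2014). Let $\hat m$ be the value of $m(\sigma)$ at the MAP labeling, so that $1-2R^{MAP}=E\hat m$. Since $m^2/2\ge um-u^2/2$, with equality at $u=m$, we have
$$\hat e(s+\lambda\hat m)-\lambda\hat m^2/2\ge\max_{|u|\le1}\{\hat e(s+\lambda u)-\lambda u^2/2\}-o(1).$$
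Pass to any subsequence along which $e_N\to e$. By (18), the distance from $\hat m$ to the set of maximizers of
$$F(u)=e(s+\lambda u,s)-\lambda u^2/2,\qquad-1\le u\le1,$$
tends to zero in probability. It thus suffices to bound these maximizers for every limit $e$.

By Lemma 3(a), $e(h,s)$ is strictly increasing in $|h|$. Since $s>0$, this gives $F(u)>F(-u)$ for $u>0$, so no maximizer is negative. For $0\le u<m_*$, Lemma 3(a) also gives
$$F(m_*)-F(u)\ge\lambda\int_u^{m_*}\Big\{\psi\Big(\frac{s+\lambda x}{\sqrt{s+\lambda}}\Big)-x\Big\}\,dx>0.$$
Every maximizer is therefore at least $m_*$, and $\limsup R^{MAP}\le(1-m_*)/2$.

*Step 4.* If $\lim R^{NLDA}\le1/4$, then $m_0\ge1/2$, and
$$(s+\lambda m_0)^2-s(s+\lambda)=\lambda s(2m_0-1)+\lambda^2m_0^2>0.$$
The right side of (5) at $m=m_0$ thus exceeds $\psi(\sqrt s)=m_0$. Hence $m_*>m_0$, which completes (a).

Since $\Phi(-\sqrt s)\le\Phi(-\Delta/2)=R_0$, part (a) proves the first assertion of (b). Under (4), $J^2=16$ and $D=0$, so $Q(R_0)=16\kappa(1-r)(R_0-1/4)$. The MAP rule is self-consistent, so Theorem 1(b) proves the second assertion. ∎

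### A.4. Proof of Theorem 3

For (a), the inequality of arithmetic and geometric means gives
$$s+\lambda m_*=(1-m_*)s+m_*(s+\lambda)\ge2\sqrt{m_*(1-m_*)s(s+\lambda)}.$$
The function $\psi$ is concave on $[0,\infty)$ with $\psi(0)=0$, and $2\sqrt{m_*(1-m_*)}\le1$. Hence (5) implies $m_*\ge2\sqrt{m_*(1-m_*)}\,m_0$, that is, $m_*\ge4m_0^2/(1+4m_0^2)$. The first bound follows from Theorem 2(a).

If $m_0\ge1/2$, the second bound also follows from Theorem 2(a). If $m_0<1/2$, then
$$\frac{m_0-m_*}2\le\frac{m_0(1-2m_0)^2}{2(1+4m_0^2)}\le\frac1{27}.$$

For (b), let $u\ge0$ maximize the function $F$ of Appendix A.3. By Lemma 3(a) and (b),
$$e(0,s)\le F(0)\le F(u)\le e(0,s)+\frac{(s+\lambda u)^2}{2\sqrt\lambda}-\frac{\lambda u^2}2.$$
It follows that $u\le Ls$, where $L=(\lambda^{3/4}-\lambda)^{-1}$.

Put $\tau=\exp\{(1+L)^2s/2\}$, and take $s$ so small that $\tau\lambda<\sqrt\lambda$. Let $u_1=\tau s/(\sqrt\lambda-\tau\lambda)$. For $0\le h\le s+\lambda u$ we have $\exp\{h^2/(2s)\}\le\tau$. If $u>u_1$, then Lemma 3(c) gives
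$$F(u)-F(u_1)\le\lambda\int_{u_1}^u\Big\{\frac{\tau(s+\lambda x)}{\sqrt\lambda}-x\Big\}\,dx<0,$$
which contradicts the choice of $u$. Consequently,
$$\limsup\,(1-2R^{MAP})\le u_1=\frac{s\{1+O_\lambda(s)\}}{\sqrt\lambda-\lambda}.$$
Finally, $m_0=\psi(\sqrt s)$ gives $s=(\pi/2)m_0^2\{1+O(m_0^2)\}$, and (b) follows. ∎
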